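# Large Deviations of Kernel Mixture Posteriors on Compact Manifolds, with Applications to Planar Shapes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Kernel mixtures are standard nonparametric Bayes models for directions and shapes. Bhattacharya and Dunson proved that, on a compact manifold, they have the Kullback-Leibler property and are weakly consistent at continuous positive densities. This article finds the exact exponential rate of that convergence and removes assumptions on the data. We consider light-tailed kernels, including compactly supported and Complex Watson kernels, with priors that allow arbitrarily small bandwidths. Suppose the mixing prior is a Dirichlet process, or another tail-free prior, with full support. Then the posterior, whenever defined, satisfies a large deviation principle in the weak topology along every sequence of data sets whose empirical distributions converge. The rate function is the Kullback-Leibler divergence from the limit. Neither independence nor a density is needed. For iid data, location mixtures satisfy this principle under all mixing priors of full support if and only if the true distribution has finite entropy. If the entropy is infinite, some such prior sends the posterior to any prescribed limit. For planar shapes of at least four landmarks with an inverse gamma bandwidth prior, Pitman-Yor mixtures are inconsistent at densities that only just fail to have finite entropy.

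*Key words and phrases.* Compact manifold; Planar shape space; Dirichlet process mixture; Tail-free prior; KL property; Inverse Sanov theorem.

## 1. Introduction

Directions and landmark-based shapes take values in compact manifolds. A Bayesian model for their distribution is usually built by mixing a kernel $K$ over its location,

$$f(m)=\int_M K(m;\mu,h)\,P(d\mu), \tag{1.1}$$

with priors on $P$ and on the bandwidth $h$. Alternatively, one mixes over location and bandwidth together.

Bhattacharya and Dunson [3] studied these models with the kernel of Pelletier [16] on a general compact manifold, and with the Complex Watson kernel on the planar shape space. Extending work of Wu and Ghosal [20], they showed that the prior charges every Kullback-Leibler (KL) neighborhood of a continuous, strictly positive density. For the Watson kernel they also assumed Hölder continuity. Weak consistency under iid sampling then follows from the theorem of Schwartz [18].

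Later work has concentrated on stronger metrics. Strong consistency at continuous densities on compact metric spaces is treated in [4]. Binette and Guillotte [5] obtain it at all bounded densities, for priors built from finite-dimensional sieves. Bariletto and Walker [1] deduce it from KL support and a logarithmic moment, for Gaussian mixtures on the line with conditionally conjugate priors. Contraction rates at smooth densities on or near a manifold are known for other priors [7], [2]. All of these results assume independent observations from a density.

We keep the weak topology of [3] and ask how fast the posterior probability of a given set decays, and for which data. Our answer has the form

$$\Pi(F\in A\mid x_1,\dots,x_n)\approx\exp\Big\{-n\inf_{F\in A}D(F_0,F)\Big\}, \tag{1.2}$$

where $D$ is the KL divergence and $F_0$ is the limit of the empirical distributions. There are three main results.

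1. For Dirichlet and other tail-free mixing priors with full support, (1.2) holds for all data whose empirical distributions converge, provided the posterior is defined (Theorem 2.1). The data may be dependent or deterministic, and $F_0$ may be singular or have atoms.
2. For iid data, (1.2) holds for every location mixture with a mixing prior of full support if and only if $F_0$ has finite entropy. The same condition is necessary and sufficient for all these posteriors to be weakly consistent (Theorems 2.3 and 2.4).
3. If the bandwidth prior is not too thin at zero, Pitman-Yor mixtures are inconsistent at some densities whose entropy is only just infinite (Theorem 2.6).

The closest precedent for the first result is due to Ganesh and O'Connell. They proved (1.2), an inverse of Sanov's theorem, on finite sample spaces [12] and for a Dirichlet process placed directly on the sampling distribution [13]. Weak consistency of tail-free priors without a kernel goes back to Freedman [11] and Fabius [10]. In those settings the posterior of the cell probabilities of a suitable partition depends only on the cell counts. Smoothing by a kernel destroys this property. We use instead the fact that certain finite-dimensional sections of the mixture model are almost closed under exponential tilting.

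The second result is a counterpart for mixtures of Freedman's work on entropy and inconsistency in countable sample spaces [11]. Its positive half refines Schwartz's argument. Posterior decay with a KL exponent has also been studied, under other assumptions, in [14] and [19].

Section 2 states the results for a general manifold, and Section 3 specializes them to planar shapes. The longer proofs are in the Appendix.

## 2. Posterior large deviations on a general manifold

Let $M$ be a compact connected Riemannian manifold of dimension $d\ge1$, without boundary. Let $\rho$ be its geodesic distance and $V$ its volume measure, normalized to have mass one. Densities are taken with respect to $V$ and are identified with the distributions they define. We write $\mathcal M(X)$ for the probabilities on $X$ with the weak topology, and $G\varphi$ for $\int\varphi\,dG$. The space $\mathcal M(M)$ is compact and is metrized by

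$$\beta(F,G)=\sup\{|F\varphi-G\varphi|:\ \|\varphi\|_\infty\le1,\ \mathrm{Lip}(\varphi)\le1\}.$$

Put $D(F,G)=\int\log(dF/dG)\,dF$ if $F\ll G$, and $D(F,G)=\infty$ otherwise. The *entropy* of $F$ is $H(F)=D(F,V)$. It is finite exactly when $F$ has a density $f$ with $\int f\log f\,dV<\infty$. Pinsker's inequality gives $D\ge\beta^2/2$. The Donsker-Varadhan formula [8, Lemma 6.2.13] states that

$$D(F,G)=\sup_{\varphi\in C(M)}J(F,G;\varphi),\qquad J(F,G;\varphi)=F\varphi-\log Ge^{\varphi}. \tag{2.1}$$

### 2.1. Mixture models

Let $\Theta=M\times(0,1]$, with the metric $\rho(\mu,\mu')+|h-h'|$. For a kernel $K:M\times\Theta\to[0,\infty)$ put

$$\tau_h(\delta)=\sup\{K(m;\mu,h):\rho(m,\mu)\ge\delta\}.$$

The following two conditions are assumed throughout.

**K1.** $K$ is continuous, symmetric in $m$ and $\mu$, and $\int K(m;\mu,h)V(dm)=1$.

**K2.** For each $\delta>0$ there is $\delta'>0$ such that, for every $\eta>0$ and all sufficiently small $h$,
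$$\tau_h(\delta)\le\eta\,\inf\{K(m;\mu,h):\rho(m,\mu)\le\delta'\}.$$

A third condition is used only where it is mentioned.

**K3.** There are $c_0,C_0>0$ such that, with $\rho=\rho(m,\mu)$,
$$c_0h^{-d}\,1\{\rho\le c_0h\}\le K(m;\mu,h)\le C_0h^{-d}e^{-c_0\rho/h}.$$

The kernel used in [3] on a general manifold is a constant multiple of $\sigma^{-d}\mathcal X(\rho/\sigma)/G_\mu(m)$. Here $G_\mu$ is the volume density, $\mathcal X$ is continuous and vanishes outside $[0,1/A)$, and $\sigma\le Ar_1$ with $r_1$ less than the injectivity radius. Put $\sigma=Ar_1h$. Condition K1 is verified in [3], and K2 holds because $\tau_h(\delta)=0$ for small $h$. Condition K3 holds if $\mathcal X(0)>0$. The Watson kernel is treated in Section 3.

For $P\in\mathcal M(M)$ and $Q\in\mathcal M(\Theta)$ define

$$K_hP(m)=\int K(m;\mu,h)P(d\mu),\qquad g_Q(m)=\int K(m;\mu,h)\,Q(d\mu\,dh).$$

The infimum in K2 is bounded in $h$, so $\tau_h(\delta)\to0$ as $h\to0$. By K1, $K_h$ is a contraction of $C(M)$ and of $L^1(V)$ that fixes the constants. It follows that $K_h$ converges strongly to the identity on both spaces, and that $\sup_P\beta(K_hP,P)\to0$.

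In the *location model*, $f=K_hP$ with $(P,h)\sim\Pi_1\otimes\pi_1$. We always assume that $\pi_1$ is a probability on $(0,1]$ with $\pi_1((0,s))>0$ for every $s>0$. In the *location-scale model*, $f=g_Q$ with $Q\sim\Pi_2$. In either model $\Pi$ denotes the prior.

Given data $x_1,\dots,x_n$, let $F_n$ be their empirical distribution, and put

$$\ell_n(f)=\prod_{i=1}^nf(x_i),\qquad Z_n=\int\ell_n\,d\Pi .$$

The posterior is defined when $0<Z_n<\infty$. We write $\Pi_n$ for the posterior law of $f$ as an element of $\mathcal M(M)$.

**DEFINITION 2.1.** The posteriors satisfy the *inverse Sanov principle at $F_0$* if, for all closed $C$ and all open $O$ in $\mathcal M(M)$,

$$\limsup_n n^{-1}\log\Pi_n(C)\le-\inf_{F\in C}D(F_0,F), \tag{2.2}$$

$$\liminf_n n^{-1}\log\Pi_n(O)\ge-\inf_{F\in O}D(F_0,F). \tag{2.3}$$

By Pinsker's inequality, (2.2) implies weak consistency at an exponential rate. The bound (2.3) shows that the exponent is exact.

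### 2.2. Tail-free priors and arbitrary data

**DEFINITION 2.2.** A random probability $P$ on $M$ or on $\Theta$ is *fully tail-free* if, for each $\gamma>0$, there is a finite Borel partition $A_1,\dots,A_N$ into sets of diameter at most $\gamma$ with the following properties. The weights $w_j=P(A_j)$ are almost surely positive, the support of $w=(w_1,\dots,w_N)$ is the whole simplex, and $w$ is independent of $(P(\cdot\mid A_1),\dots,P(\cdot\mid A_N))$.

A Dirichlet process whose base measure has full support is fully tail-free: use any partition into small cells with nonempty interiors. So is a Pólya tree with positive parameters whose partitions have diameters tending to zero. A fully tail-free prior has full weak support.

**THEOREM 2.1.** *Consider the location model with $\Pi_1$ fully tail-free, or the location-scale model with $\Pi_2$ fully tail-free. For each $n$ in an infinite set of integers, take any data set of size $n$ for which the posterior is defined. If $F_n\to F_0$ weakly, then the posteriors satisfy the inverse Sanov principle at $F_0$.*

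The theorem places no restriction on $F_0\in\mathcal M(M)$, and none on the rate at which $\pi_1$ decays at zero. It cannot follow from the KL property. Indeed, every location mixture is bounded, so when $H(F_0)=\infty$ every density in the location model is at infinite divergence from $F_0$.

Because the data are arbitrary, consistency is uniform.

**COROLLARY 2.2.** *For the priors of Theorem 2.1 and every $r>0$,*

$$\limsup_{n\to\infty}\frac1n\log\ \sup_{x_1,\dots,x_n}\Pi_n\{F:\beta(F,F_n)\ge r\}\le-\frac{r^2}{2},$$

*where the supremum is over all data sets for which the posterior is defined.*

PROOF. Choose sample sizes and data sets along which the upper limit is approached. By compactness we may assume that $F_n\to F_0$ for some $F_0$. For $r'<r$, the event in question eventually lies in the closed set $\{F:\beta(F,F_0)\ge r'\}$, on which $D(F_0,\cdot)\ge r'^2/2$. Apply (2.2) and let $r'\uparrow r$. $\square$

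### 2.3. General priors and the entropy condition

Now let $X_1,X_2,\dots$ be iid with law $F_0$, and assume nothing about the prior beyond its support. The *KL condition* at $F_0$ is that $\Pi\{f:D(F_0,f)<\epsilon\}>0$ for all $\epsilon>0$.

**THEOREM 2.3.** *Suppose that $H(F_0)<\infty$, and let $f_0$ be the density of $F_0$.*

*(a) Suppose that $\Pi_1$ in the location model, or $\Pi_2$ in the location-scale model, has full weak support. Then the KL condition holds, and almost surely the posteriors satisfy the inverse Sanov principle at $F_0$.*

*(b) In the location model, suppose only that $F_0\in\operatorname{supp}\Pi_1$. Assume either K3 or that $f_0$ is bounded away from zero. Then the KL condition holds, and (2.2) holds almost surely.*

*(c) In the location model, suppose that $F_0\in\operatorname{supp}\Pi_1$, that K3 holds, and that $K>0$ everywhere. Then (2.2) and (2.3) hold almost surely with $D(F_0,\cdot)$ replaced by $+\infty$ outside the weak support of $\Pi$.*

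**REMARK 2.1.** Part (b) contains [3, Corollary 2.3] and the KL assertion of [3, Theorem 6.2], under the same hypotheses on the prior. For location-scale mixtures, [3, Theorem 2.4] assumes only that $F_0\otimes\delta_0$ lies in the support of $\Pi_2$. That assumption is not enough. Take the compactly supported kernel, $F_0=V$, and finitely supported $P_j\to V$. Let $h_j\to0$ so fast that each $K_{h_j}P_j$ vanishes on a set of positive volume. The prior giving mass $2^{-j}$ to $P_j\otimes\delta_{h_j}$ has $V\otimes\delta_0$ in its support, yet $D(V,f)=\infty$ almost surely.

The next theorem shows that the entropy condition is needed at every single $F_0$.

**THEOREM 2.4.** *Fix $K$ and $\pi_1$ in the location model. Let $F_0,G\in\mathcal M(M)$ with $H(F_0)=\infty$. There is a prior $\Pi_1$ with full weak support such that, almost surely, $\Pi_n(U)\to1$ for every weak neighborhood $U$ of $G$.*

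**COROLLARY 2.5.** *Fix $K$ and $\pi_1$ in the location model. For $F_0\in\mathcal M(M)$ the following are equivalent.*

1. *$H(F_0)<\infty$.*
2. *For every $\Pi_1$ with full weak support, the inverse Sanov principle at $F_0$ holds almost surely.*
3. *For every $\Pi_1$ with full weak support, the posterior is weakly consistent at $F_0$.*

PROOF. Theorem 2.3(a) shows that 1 implies 2, and 2 implies 3 by (2.2). Theorem 2.4 with $G\ne F_0$ shows that 3 implies 1. $\square$

The prior in Theorem 2.4 is tailored to $F_0$. Inconsistency also occurs for a prior in common use.

**THEOREM 2.6.** *In the location model assume K3. Suppose that, for some $\nu\in(0,d)$,*

$$\pi_1([h,2h])\ge\exp(-h^{-\nu})\quad\text{for all small }h. \tag{2.4}$$

*Let $\Pi_1$ be a Pitman-Yor process with discount $a\in(0,1)$, strength $\omega>-a$, and a base density $p_0$ bounded away from zero. Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Psi(y)=o(\log y)$ as $y\to\infty$. Then there is a density $f_0$ with $\int f_0\Psi(f_0)\,dV<\infty$ at which the posterior is not weakly consistent, even in probability.*

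By Theorem 2.3, this prior is consistent whenever $\int f_0\log f_0\,dV<\infty$. So the logarithm cannot be replaced by any nondecreasing function of smaller order. By Theorem 2.1, the failure disappears at $a=0$.

Without a kernel, the Pitman-Yor process is known to be inconsistent at continuous distributions other than its base measure [15]. The proof of Theorem 2.6 shows that a small spike in $f_0$ can drive the common bandwidth low enough for this effect to return.

## 3. Application to the planar shape space $\Sigma_2^k$

The space of shapes of $k\ge3$ planar landmarks is $\mathbb CP^{k-2}$. It has dimension $d=2k-4$, and the distance between shapes with unit preshapes $x,y$ is $\rho=\arccos|x^*y|\in[0,\pi/2]$. The Complex Watson kernel with bandwidth $\sigma$ is proportional to $\exp(|x^*y|^2/\sigma)$. With $h=(1+1/\sigma)^{-1/2}$ it becomes

$$K(m;\mu,h)=z(h)^{-1}\exp\{-(h^{-2}-1)\sin^2\rho(m,\mu)\}. \tag{3.1}$$

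The constant $z(h)$ does not depend on $\mu$, by homogeneity. The value $h=1$ gives the uniform density.

**PROPOSITION 3.1.** *The kernel (3.1) satisfies K1, K2 and K3.*

PROOF. K1 is clear. We have $2\rho/\pi\le\sin\rho\le\rho$, and a ball of radius $r\le\pi/2$ has volume of order $r^d$. Hence $z(h)$ is of order $h^d$, and

$$c\,h^{-d}e^{-\rho^2/h^2}\le K(m;\mu,h)\le C\,h^{-d}e^{-4\rho^2/(\pi^2h^2)}.$$

This gives K3. Since $4/\pi^2>1/4$, it also gives K2 with $\delta'=\delta/2$. $\square$

The next corollary includes the prior used for computation in [3].

**COROLLARY 3.2.** *On $\Sigma_2^k$ use the Complex Watson kernel, and let $\pi_1$ be the law of $h$ when $\sigma$ is inverse gamma.*

*(a) Let $P_0$ have full support and let $\omega>0$. Take $P\sim DP(\omega P_0)$ in the location model, or $Q\sim DP(\omega P_0\otimes\pi_1)$ in the location-scale model. Then the posterior is defined for every data set, and it satisfies the inverse Sanov principle at $F_0$ whenever $F_n\to F_0$.*

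*(b) If $k\ge4$, the conclusion of Theorem 2.6 holds for every Pitman-Yor location mixture with positive discount and base density bounded away from zero.*

PROOF. Since $K>0$, we have $Z_n>0$. In both models

$$Z_n\le C_0^n\int h^{-dn}\,\pi_1(dh),$$

using Jensen's inequality in the second. The integral is finite because $h^{-2}-1$ has a gamma distribution. So (a) follows from Theorem 2.1. The gamma distribution also gives (2.4) with $\nu=3$, and $3<d$ when $k\ge4$. This proves (b). $\square$

## 4. Appendix

For $\varphi\in C(M)$, let $T_\varphi G=e^\varphi G/(Ge^\varphi)$ be the exponential tilt of $G$. For a density $f$,

$$\ell_n(T_\varphi f)=\ell_n(f)\exp\{nJ(F_n,f;\varphi)\}. \tag{4.1}$$

If two densities satisfy $f'\ge e^{-\epsilon}f$, then $\beta(f,f')\le\|f-f'\|_1\le2\epsilon$.

The sets $U(\varphi,t)=\{G:J(F_0,G;\varphi)>t\}$ are open. If $C$ is closed and $t<\inf_CD(F_0,\cdot)$, then by (2.1) and compactness finitely many of the sets $U(\varphi,t)$ cover $C$. To prove (2.2), it is therefore enough to show that

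$$\limsup_n n^{-1}\log\Pi_n(U(\varphi,t))\le-t \tag{4.2}$$

for all rational $t$ and all $\varphi$ in a countable dense subset of $C(M)$.

### 4.1. Proof of Theorem 2.1

Let $\Phi\subset C(M)$ be finite with $0\in\Phi$, and let $\epsilon>0$. Call densities $k_1,\dots,k_N$, with convex hull $\mathcal K$, *$(\Phi,\epsilon)$-rich* if the following hold.

**R1.** Every $G\in\mathcal M(M)$ is within $\beta$-distance $\epsilon$ of a member of $\mathcal K$.

**R2.** For each $f\in\mathcal K$ and $\varphi\in\Phi$, there is $f'\in\mathcal K$ with $f'\ge e^{-\epsilon}T_\varphi f$ everywhere on $M$.

**LEMMA 4.1.** *Take either prior of Theorem 2.1. For every such $\Phi$ and $\epsilon$, there are an event $E$ of positive prior probability and a number $b>0$ with the following properties.*

*(1) Conditionally on $E$, $f=\sum_{j=1}^Nw_jk_j$, where $w$ is independent of $(k_1,\dots,k_N)$ and the $k_j$ are almost surely $(\Phi,\epsilon)$-rich.*

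*(2) For every $v$ in the simplex, $\Pr(w_j\ge e^{-\epsilon}v_j\text{ for all }j\mid E)\ge b$.*

*(3) For every mixture $f$ arising outside $E$ and every $\varphi\in\Phi$,*
$$\Pi\big(E\cap\{f':f'\ge e^{-\epsilon}T_\varphi f\}\big)\ge b.$$

PROOF. We will take $w$ to be a weight vector as in Definition 2.2, independent of $E$. The set in (2) contains a ball of the simplex, centered at $e^{-\epsilon}v+(1-e^{-\epsilon})(1/N,\dots,1/N)$, whose radius does not depend on $v$. So (2) follows from full support and compactness.

To verify R2, it suffices to find, for each $j$ and $\varphi\in\Phi$, a nonnegative linear combination $u_j$ of $k_1,\dots,k_N$ such that

$$e^\varphi k_j\le u_j,\qquad\int u_j\,dV\le e^\epsilon\int e^\varphi k_j\,dV. \tag{4.3}$$

For $f=\sum v_jk_j$, we then take $f'$ proportional to $\sum v_ju_j$.

Let $B=\max_{\varphi\in\Phi}\|\varphi\|_\infty$. Choose $\eta\in(0,1/2)$ with

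$$4\eta\le\epsilon,\qquad e^\eta+2\eta e^{2B}\le e^{\epsilon-\eta}(1-\eta).$$

Choose $\delta\in(0,\eta]$ such that $|\varphi(m)-\varphi(m')|\le\eta$ whenever $\varphi\in\Phi$ and $\rho(m,m')\le2\delta$. For $s\in(0,1)$ put

$$\mathcal C_s=\{T_\varphi g_Q:\varphi\in\Phi,\ Q\in\mathcal M(M\times[s,1])\}\cup\{1\}.$$

Since $K$ is uniformly continuous for $h\ge s$, this set of densities is compact in $C(M)$.

*Step 1: narrow components.* Suppose that $k=g_R$ for some $R\in\mathcal M(\Theta)$, that $\bar k$ is a density, and that $m_0\in M$. Suppose that $R$-almost every $(\mu,h)$ satisfies

$$\rho(\mu,m_0)\le\delta,\qquad\tau_h(\delta)\le\eta,\qquad\tau_h(\delta)\le2\eta\inf_M\bar k. \tag{4.4}$$

Separating the cases $\rho(m,\mu)<\delta$ and $\rho(m,\mu)\ge\delta$ gives

$$e^\varphi k\le u:=e^{\varphi(m_0)+\eta}k+2\eta e^B\bar k .$$

Also, $k$ puts mass at least $1-\eta$ within distance $2\delta$ of $m_0$. Hence

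$$\int e^\varphi k\,dV\ge e^{\varphi(m_0)-\eta}(1-\eta)\ge e^{-\epsilon}\int u\,dV,\qquad\beta(k,\delta_{m_0})\le2\delta+2\eta\le\epsilon. \tag{4.5}$$

*Step 2: the location model.* Take $\delta'$ from K2, and a partition $A_1,\dots,A_N$ as in Definition 2.2 with $\gamma=\min(\delta,\delta')$. Choose $s\in(0,1)$ so that, for all $h\le s$,

$$\tau_h(\delta)\le\eta,\qquad\tau_h(\delta)\le\frac\eta N\inf_{\rho(m,\mu)\le\delta'}K(m;\mu,h).$$

Put $E=\{h\le s\}$, $k_j=K_hP(\cdot\mid A_j)$ and $\bar k=N^{-1}\sum_jk_j$. The independence in (1) follows from Definition 2.2 and the independence of $P$ and $h$.

On $A_j$, the function $k_j$ is at least the infimum in the last display. So on $E$, (4.4) holds for $k_j$ and every $m_0\in A_j$. Step 1 gives (4.3). By (4.5), $\sum_jG(A_j)k_j$ is within $\epsilon$ of $G$, which is R1.

For (3), let $g\in\mathcal C_s$ and put $p=e^{-\epsilon}g+1-e^{-\epsilon}$. Since $K_hp\to p$ uniformly, there is $h\in(0,s)\cap\operatorname{supp}\pi_1$ with $K_hp>e^{-\epsilon}g$ on $M$. By continuity, $K_{h'}P'>e^{-\epsilon}g'$ for all $(P',h')$ in a neighborhood of $(p,h)$ and all $g'$ uniformly close to $g$. That neighborhood can be taken inside $E$. It has positive prior probability because $\Pi_1$ has full support. Compactness of $\mathcal C_s$ now gives a common lower bound $b$, and $T_\varphi f\in\mathcal C_s$ for every $f$ arising outside $E$.

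*Step 3: the location-scale model.* Let $E$ be the whole space, so that (3) is void. Choose $s\in(0,1/2)$ with $\tau_h(\delta)\le\eta$ for $h\le2s$. By compactness there is $h_0$ with $\|K_{h_0}g-g\|_\infty\le\eta/2$ for all $g\in\mathcal C_s$. Choose $\gamma\le\min(\delta,s)$ so small that

$$|K(m;\theta)-K(m;\theta')|\le\eta/2$$

whenever $m\in M$, $\theta\in M\times\{h_0\}$, and $\theta'$ is within $\gamma$ of $\theta$. Take a partition $A_1,\dots,A_N$ of $\Theta$ as in Definition 2.2, and put $k_j=g_{Q(\cdot\mid A_j)}$.

For $g\in\mathcal C_s$, the density

$$\tilde g=\sum_j(gV\otimes\delta_{h_0})(A_j)\,k_j\in\mathcal K$$

satisfies $\|\tilde g-g\|_\infty\le\eta$. Taking $g=1$ gives a density $\bar k\in\mathcal K$ with $\bar k\ge1/2$.

If $A_j$ contains a point $(m_0,h)$ with $h\le s$, then (4.4) holds for $k_j$ and $m_0$, and Step 1 gives (4.3). Otherwise $g=T_\varphi k_j$ lies in $\mathcal C_s$, and $g\le\tilde g+2\eta\bar k$. In that case (4.3) holds with

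$$u_j=\Big(\int e^\varphi k_j\,dV\Big)(\tilde g+2\eta\bar k).$$

Finally, (4.5) shows that $\sum_j(G\otimes\delta_s)(A_j)k_j$ is within $\epsilon$ of $G$, which is R1. $\square$

PROOF OF THEOREM 2.1. Given $\Phi$ and $\epsilon$, apply Lemma 4.1. On $E$ put $\ell_n^*=\max_{f\in\mathcal K}\ell_n(f)$, and let

$$Z_n^*=\int_E\ell_n^*\,d\Pi .$$

The $k_j$ are almost surely finite at the data, so the maximum exists. In the location model this is because they are bounded. In the location-scale model it follows from $Z_n<\infty$, since all $w_j>0$ and $f\ge\frac12\min_jw_j$.

Condition on the $k_j$ and apply (2) to the weights of a maximizer. This way of comparing an average with a maximum is familiar from universal portfolios [6]. It gives

$$b\,e^{-n\epsilon}Z_n^*\le\int_E\ell_n\,d\Pi\le\min(Z_n,Z_n^*). \tag{4.6}$$

Let $\varphi\in\Phi$. On $E$, R2 gives $\ell_n(T_\varphi f)\le e^{n\epsilon}\ell_n^*$. Outside $E$, (3) and (4.6) give $b\,e^{-n\epsilon}\ell_n(T_\varphi f)\le Z_n^*$. Therefore

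$$\int\ell_n(T_\varphi f)\,\Pi(df)\le(1+b^{-1})\,e^{n\epsilon}Z_n^*. \tag{4.7}$$

For $\varphi=0$ the left side is $Z_n$. In particular $0<Z_n^*<\infty$. The constant $b$ depends neither on $n$ nor on the data.

*Upper bound.* Take $\Phi=\{0,\varphi\}$. By (4.1), (4.6) and (4.7),

$$\int e^{nJ(F_n,G;\varphi)}\,\Pi_n(dG)\le b^{-1}(1+b^{-1})\,e^{2n\epsilon}.$$

Since $F_n\varphi\to F_0\varphi$ and $\epsilon$ is arbitrary, Markov's inequality gives (4.2).

*Lower bound.* Fix $F$ with $D_0:=D(F_0,F)<\infty$, and fix $r>0$. Write the Lebesgue decomposition of $F$ with respect to $F_0$ as

$$F=qF_0+tG,\qquad G\in\mathcal M(M),\qquad 1-t=\int q\,dF_0>0 .$$

Both $q$ and $\log q$ are $F_0$-integrable, and $D_0=-\int\log q\,dF_0$. By truncation and Lusin's theorem, there are continuous $\varphi$ for which $\varphi-\log q$ and $e^\varphi-q$ are both arbitrarily small in $L^1(F_0)$. So we can fix $\varphi\in C(M)$ with

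$$\beta\big((1-t)T_\varphi F_0+tG,\ F\big)<r,\qquad\log(1-t)+J(F_0,F_0;\varphi)>-D_0-r. \tag{4.8}$$

Let $W$ be the open neighborhood of $F_0$ consisting of those $G'$ for which

$$\beta(T_\varphi G',T_\varphi F_0)<r,\qquad J(F_0,G';\varphi)>J(F_0,F_0;\varphi)-r. \tag{4.9}$$

The function $D(F_0,\cdot)$ is positive on the compact complement of $W$. By (2.1), there are $\epsilon\in(0,r)$ and a finite set $\Phi$, containing $0$ and $\varphi$, such that

$$\max_{\chi\in\Phi}J(F_0,G';\chi)>2\epsilon\quad\text{for all }G'\notin W. \tag{4.10}$$

Use this $\Phi$ and $\epsilon$ in Lemma 4.1. Take $n$ so large that $|F_n\chi-F_0\chi|\le\epsilon$ for all $\chi\in\Phi$.

Fix a rich family $k_1,\dots,k_N$ with $0<\ell_n^*<\infty$, and let $\hat f\in\mathcal K$ maximize $\ell_n$. By R2 and (4.1), $J(F_n,\hat f;\chi)\le\epsilon$ for all $\chi\in\Phi$. Hence $J(F_0,\hat f;\chi)\le2\epsilon$ for all $\chi\in\Phi$, and (4.10) shows that $\hat f\in W$.

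Choose $f',g\in\mathcal K$ with $f'\ge e^{-\epsilon}T_\varphi\hat f$ and $\beta(g,G)\le\epsilon$. Write $(1-t)f'+tg=\sum_jv_jk_j$ with $v$ in the simplex. Suppose that $w_j\ge e^{-\epsilon}v_j$ for all $j$, and let $f=\sum_jw_jk_j$. By (4.8) and (4.9),

$$\beta(f,F)\le2\epsilon+(1-t)(2\epsilon+r)+t\epsilon+r\le6r,$$

and, using (4.1) as well,

$$\frac1n\log\frac{\ell_n(f)}{\ell_n^*}\ge-2\epsilon+\log(1-t)+J(F_n,\hat f;\varphi)\ge-D_0-5r .$$

By (2), such $w$ have conditional probability at least $b$. Integrating over the $k_j$ gives

$$\int_{\{\beta(f,F)\le6r\}}\ell_n\,d\Pi\ge b\,e^{-n(D_0+5r)}Z_n^* .$$

Divide by $Z_n$ and use (4.7) with $\varphi=0$. We obtain

$$\liminf_n n^{-1}\log\Pi_n\{G':\beta(G',F)\le6r\}\ge-D_0-6r .$$

If $F$ belongs to an open set $O$, this ball lies in $O$ for small $r$. Letting $r\to0$ proves (2.3). $\square$

### 4.2. Proof of Theorem 2.3

In this subsection $H(F_0)<\infty$, so that $D(F_0,f)=H(F_0)-\int\log f\,dF_0$ for every density $f$.

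**LEMMA 4.2.** *If $g_{Q_0}>0$ on $\operatorname{supp}F_0$, then $Q\mapsto D(F_0,g_Q)$ is upper semicontinuous at $Q_0$.*

PROOF. Insert into the integral defining $g_Q$ continuous cutoffs that vanish near $h=0$ and increase to one. This shows that $(m,Q)\mapsto g_Q(m)$ is an increasing limit of continuous functions, hence lower semicontinuous. If $Q_i\to Q_0$, then by compactness the $g_{Q_i}$ eventually have a common positive lower bound on $\operatorname{supp}F_0$. Now apply Fatou's lemma to $\log g_{Q_i}$. $\square$

**LEMMA 4.3.** *Let $D(F_0,P)<\infty$. Assume either K3 or that $P\ge tV$ for some $t>0$. Then $K_hP>0$ on $\operatorname{supp}F_0$, and*

$$\limsup_{h\to0}D(F_0,K_hP)\le D(F_0,P).$$

PROOF. We first show positivity, and that the negative parts of $\log K_hP$ are uniformly $F_0$-integrable. If $P\ge tV$, then $K_hP\ge t$ and both claims are clear.

Under K3, positivity follows from $\operatorname{supp}F_0\subset\operatorname{supp}P$. For integrability we use a covering argument of the kind in [9]. Partition $M$ into $O(h^{-d})$ cells of diameter at most $c_0h$. On a cell $A$ we have $K_hP\ge c_0h^{-d}P(A)$. So the set $\{K_hP<y\}$ meets only cells with $P(A)<yh^d/c_0$. It follows that $P\{K_hP<y\}\le Cy$, with $C$ independent of $h$ and $y$. Therefore

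$$F_0\{K_hP<e^{-u}\}\le F_0\{dF_0/dP>e^{u/2}\}+Ce^{-u/2}.$$

The right side does not depend on $h$, and it is integrable over $u>0$ because $D(F_0,P)<\infty$. This proves uniform integrability.

Let $p$ be the density of the absolutely continuous part of $P$. Then $K_hP\ge K_hp$, and $K_hp\to p$ in $L^1(V)$. Fatou's lemma, applied along almost everywhere convergent subsequences, gives

$$\liminf_{h\to0}\int\log K_hP\,dF_0\ge\int\log p\,dF_0=H(F_0)-D(F_0,P).\qquad\square$$

PROOF OF THEOREM 2.3. Call $F$ *accessible* if $D(F_0,F)<\infty$ and, for every neighborhood $U$ of $F$ and every $\epsilon>0$,

$$\Pi\{f\in U:\ D(F_0,f)<D(F_0,F)+\epsilon\}>0. \tag{4.11}$$

Accessibility of $F_0$ gives the KL condition.

We have $K_hP=g_{P\otimes\delta_h}$, the map $Q\mapsto g_Q$ is weakly continuous, and $K_hP\to P$ weakly. Also, $\operatorname{supp}\pi_1$ contains arbitrarily small positive numbers. So Lemmas 4.2 and 4.3 show that any $P$ satisfying the hypotheses of Lemma 4.3 is accessible, provided that $P\in\operatorname{supp}\Pi_1$ in the location model, or that $\Pi_2$ has full support in the location-scale model.

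In case (a), apply this to $P=(1-t)F+tV$, for which $D(F_0,P)\le D(F_0,F)-\log(1-t)$. Letting $t\to0$ shows that every $F$ with $D(F_0,F)<\infty$ is accessible.

In case (b), apply it to $P=F_0$.

In case (c), the map $(P,h)\mapsto K_hP$ extends continuously to $h=0$ by $K_0P=P$. By compactness, every $F$ in the weak support of $\Pi$ either belongs to $\operatorname{supp}\Pi_1$, or equals $K_hP$ with $P\in\operatorname{supp}\Pi_1$ and $0<h\in\operatorname{supp}\pi_1$. Those of the first kind are accessible when $D(F_0,F)<\infty$. Those of the second kind are accessible by Lemma 4.2.

Put $R_n(A)=\int_A\ell_n(f)/\ell_n(f_0)\,\Pi(df)$, and write $R_n$ for the integral over the whole space. If $A$ is the set in (4.11), Jensen's inequality gives

$$\log R_n(A)\ge\log\Pi(A)+\sum_{i=1}^n\int\log\frac{f(X_i)}{f_0(X_i)}\,\Pi(df\mid A).$$

The summands are iid and integrable, with mean at least $-D(F_0,F)-\epsilon$. By the strong law and a countable base of the topology, almost surely

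$$\liminf_n n^{-1}\log R_n(O)\ge-\inf\{D(F_0,F):F\in O\text{ accessible}\} \tag{4.12}$$

for all open $O$.

The expectation of $R_n$ is at most one, so by Borel-Cantelli $R_n\le n^2$ eventually. Since $F_0$ is accessible, the posterior is almost surely defined and $n^{-1}\log R_n\to0$. Thus (4.12) gives the lower bounds in (a) and (c).

Finally, by Fubini's theorem, the expectation of $R_n(U(\varphi,t))\,e^{nF_n\varphi}$ is at most

$$\sup_{G\in U(\varphi,t)}(Ge^\varphi)^n\le e^{n(F_0\varphi-t)}.$$

Borel-Cantelli and the strong law give (4.2) almost surely, and hence (2.2) in all three cases. For the upper bound in (c), intersect the closed set with the weak support of $\Pi$. $\square$

### 4.3. Proof of Theorem 2.4

Since $H(F_0)=\infty$, (2.1) provides continuous positive densities $q_j$ with $\int\log q_j\,dF_0\ge j+1+\log j$. Put

$$p_j=(1-1/j)K_{1/j}G+q_j/j,\qquad j\ge1.$$

These densities are continuous and positive, converge weakly to $G$, and satisfy $\int\log p_j\,dF_0\ge j+1$. Choose $s_j>0$ so that $K_hp_j\ge p_j/e$ for $h\le s_j$.

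Let $v_j=2^{-j}\exp(-\|p_j\|_\infty)$, and define

$$Y_n=\sum_jv_j\int\ell_n(K_hp_j)\,\pi_1(dh).$$

Then $0<Y_n\le\sum_jv_j\|p_j\|_\infty^n<\infty$. For each $j$,

$$Y_n\ge v_j\,\pi_1((0,s_j])\,e^{-n}\ell_n(p_j).$$

The strong law therefore gives

$$n^{-1}\log Y_n\to\infty\quad\text{almost surely.} \tag{4.13}$$

We now add mass to obtain full support. Let $(r_k)$ be a weakly dense sequence of continuous densities, and put $b_k=\max_{l\le k}\|r_l\|_\infty\ge1$. By (4.13), there are integers $N_1<N_2<\cdots$ with

$$\Pr\{Y_n\ge(2b_k)^n\text{ for all }n\ge N_k\}\ge1-2^{-k}.$$

Let $\Pi_1$ be the normalization of

$$\sum_jv_j\,\delta_{p_j}+\sum_k2^{-k}b_k^{-N_k}\,\delta_{r_k}.$$

It has full weak support. Before normalization, the first series contributes $Y_n$ to the marginal likelihood. The second contributes at most $\sum_l2^{-l}b_l^{\,n-N_l}$. This sum is always finite, and it is at most $b_k^n$ when $N_k\le n<N_{k+1}$. By Borel-Cantelli, the posterior mass of the second series is almost surely at most $2^{-n}$ for all large $n$.

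Given a neighborhood $U$ of $G$, choose $j_0$ and $s$ so that $K_hp_j\in U$ whenever $j>j_0$ and $h<s$. The densities $K_hp_j$ with $j\le j_0$ or $h\ge s$ have a common bound $C$. Their posterior mass is at most $C^n/Y_n$, which tends to zero by (4.13). $\square$

### 4.4. Proof of Theorem 2.6

We use two facts about a sample $\mu_1,\dots,\mu_n$ from a Pitman-Yor process [17]. First, the ties form a given partition, with block sizes $m_1,\dots,m_k$, with probability

$$\frac{\prod_{i=1}^{k-1}(\omega+ia)}{\prod_{i=1}^{n-1}(\omega+i)}\ \prod_{l=1}^k\prod_{i=1}^{m_l-1}(i-a), \tag{4.14}$$

and the distinct values are then iid with density $p_0$. Second, if there are $k$ distinct values, the predictive distribution satisfies

$$\mathrm E(P\mid\mu_1,\dots,\mu_n)\ge\frac{\omega+ak}{\omega+n}\,p_0V. \tag{4.15}$$

Below, $c$ and $C$ denote positive constants that do not depend on $j$.

*Step 1: the density.* Fix exponents $1/d<u_1<u_2<u_3<1/\nu$. Fix a ball $B_0$ whose closure is not all of $M$, and put $n_0=1$. We choose integers $n_0<n_1<n_2<\cdots$ inductively. For $j\ge1$, let $B_j$ be the ball with the same center as $B_0$ and radius $c_0n_j^{-u_3}/2$. Let $U_j$ be the uniform density on $B_j$, and put

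$$L_j=2\|U_{j-1}\|_\infty\ge2,\qquad t_j=\frac{j\log L_j}{\log n_j}.$$

Take $n_j$ so large that

$$B_j\subset B_{j-1},\qquad t_jn_{j-1}\le4^{-j},\qquad L_jV(B_j)\le t_j,\qquad t_j\Psi(\|U_j\|_\infty)\le2^{-j}.$$

This is possible because $V(B_j)$ is of order $n_j^{-du_3}$ and $\Psi(y)=o(\log y)$. Put

$$t_0=1-\sum_{j\ge1}t_j\ge2/3,\qquad f_0=\sum_{j\ge0}t_jU_j .$$

On $B_j\setminus B_{j+1}$ we have $f_0\le\|U_j\|_\infty$. For $j\ge1$, this set has $F_0$-mass at most $t_j+L_jV(B_j)\le2t_j$. Hence $\int f_0\Psi(f_0)\,dV<\infty$.

Label each observation by the component $U_l$ that generated it. Take $n=n_j$, and let $N$ be the number of observations with label $j$. With probability tending to one as $j\to\infty$, no label exceeds $j$, $N\ge nt_j/2$, and at least $n/2$ labels are zero. The expected number of pairs with label zero within distance $2n^{-u_1}$ is $O(n^{2-du_1})=o(n)$. So, with probability tending to one, at least $n/3$ observations are at mutual distances greater than $2n^{-u_1}$. We work on these events. Note that $Z_n$ is a probability density on $M^n$, so it is almost surely finite.

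*Step 2: the bandwidth is small.* Introduce the latent locations $\mu_i$. Consider the partition in which the observations with label $j$ form one block and all the others are singletons. By (4.14), its prior probability is at least

$$c^n\,\frac{(n-N)!\,(N-1)!}{(n-1)!}\ge(c/2)^n .$$

Restrict $h$ to $[n^{-u_3},2n^{-u_3}]$, which has prior probability at least $e^{-n}$ by (2.4). Each singleton contributes $K_hp_0(X_i)\ge\inf p_0$. Restricting the location of the large block to $B_j$ and using K3, we see that this block contributes at least $cV(B_j)(cn^{du_3})^N$. Thus

$$Z_n\ge e^{-Cn}\,n^{du_3N}.$$

By K3, the part of $Z_n$ coming from $h>n^{-u_2}$ is at most $(C_0n^{du_2})^NS$, where

$$S=\int\prod_{i:\ \text{label}<j}f(X_i)\,\Pi(df).$$

Given the labels, $S$ has expectation at most $(L_j/2)^n$. So $S\le L_j^n$ with probability tending to one. In that case the posterior probability of $\{h>n^{-u_2}\}$ is at most

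$$\exp\Big\{n\Big(C+\log L_j-\tfrac12d(u_3-u_2)\,j\log L_j\Big)\Big\},$$

which tends to zero.

*Step 3: there are many clusters.* Given the data, $h$ and the other latent locations, the law of $\mu_i$ is proportional to $K(X_i;\mu,h)G_i(d\mu)$. Here $G_i$ is the predictive distribution based on the other locations, and $G_i\ge(c/n)V$ by (4.15). So by K3, for $h\le n^{-u_2}$, the conditional probability that $\rho(\mu_i,X_i)\ge n^{-u_1}$ is at most

$$Cn\sup_{h\le n^{-u_2}}h^{-d}\exp(-c_0n^{-u_1}/h)=o(1/n).$$

By Step 2 and a union bound, every $\mu_i$ is within $n^{-u_1}$ of $X_i$ with posterior probability tending to one. By Step 1, there are then at least $n/3$ distinct latent locations.

Given the latent locations, $P$ is independent of $h$ and of the data. So (4.15) shows that, with probability tending to one along $n=n_j$, the posterior mean of $f$ is at least $(a/4)\inf p_0$ everywhere on $M$. But $f_0$ vanishes on the nonempty open set $M\setminus\overline{B_0}$. The posterior mean therefore does not converge weakly to $F_0$ in probability, and the posterior is not weakly consistent. $\square$
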